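\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pibc}{\pi^{\mathrm{BC}}}
\newcommand{\pibr}{\pi^{\mathrm{BR}}}
\newcommand{\Vbar}{\overline{V}}

\title{Minimax Offline Imitation of Demonstrators With Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharpest guarantees for offline imitation in tabular Markov decision processes assume that all demonstrations come from one memoryless expert. Real datasets are pooled from many demonstrators, who remember the past and may learn as they go. We determine the minimax rate without this assumption. Suppose there are $S$ states, the horizon is $H$, and each of $N$ independent trajectories comes from its own history-dependent policy. We prove that plain behavioral cloning (BC) matches the average demonstrator up to $9SH^2/N$ in expectation, with mean absolute error $O(SH^2/N+H/\sqrt N)$. Both rates are optimal, and neither depends on the number of actions. For a single stochastic Markov expert, the first closes the logarithmic gap left by Rajaraman et al.\ (2020). When demonstrators also adapt to earlier episodes, we show that BC can lose order $H\sqrt{S/N}$. We then give a replay rule that retains the expected rate $SH^2/N$. With probability $1-\delta$ its error is $O(SH^2/N+H\sqrt{\log(1/\delta)/N})$, which is optimal in all four parameters.
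\end{abstract}

\section{Introduction}

In offline imitation learning, a learner sees recorded trajectories without rewards and must act about as well as whoever produced them. The standard method is behavioral cloning (BC) \citep{pomerleau}, which fits the action as a function of the current state. Its errors compound over the horizon \citep{ross}, and \citet{raj20} quantified this effect in tabular problems with $S$ states, horizon $H$ and $N$ demonstrations. Every learner has worst-case expected imitation gap at least of order $\min\{H,SH^2/N\}$. For a stochastic Markov expert, BC achieves $SH^2\log(N)/N$. This rate is much faster than the rate at which the expert's action distributions can be estimated.

The upper bound needs every trajectory to be a roll-out of the same Markov policy, which is rarely the case. Human operators act on their memory and differ from one another \citep{mandlekar}. Even pooling two Markov demonstrators gives non-Markov data, because early actions reveal who is acting. In the replay buffer of a learning agent, the policy also depends on earlier episodes.

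With unlimited data, memory is harmless: every history-dependent policy has the same one-step marginals, and hence the same value, as some Markov policy \citep{derman}. This fact does not settle the finite-sample problem. BC computes its $H$ decision rules from the same trajectories, so memory makes their errors correlated. Each pair of steps can then contribute a bias. Reserving separate trajectories for each step removes the correlation, but gives only $SH^3/N$. Two questions remain. \textbf{(Q1)} Is BC still optimal when the demonstrators have memory? \textbf{(Q2)} What is the minimax rate, in expectation and with high probability, when nothing is assumed about the demonstrators?

We answer (Q1) affirmatively for independent trajectories. BC has expected gap at most $9SH^2/N$ (Theorem~\ref{thm:bias}) and mean absolute gap at most $10SH^2/N+3H/\sqrt N$ (Theorem~\ref{thm:dev}). To our knowledge, both bounds are new even for one stochastic Markov expert. The proof compares BC with a slightly damped Markov chain, and controls the effect of deleting a trajectory through weights on the pooled samples.

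Independence cannot be dropped: against adaptive demonstrators, BC can lose order $H\sqrt{S/N}$ (Proposition~\ref{prop:adaptive}). To answer (Q2), we introduce \emph{backward replay} (BR), which copies each action from an earlier episode than the previous one. BR attains the lower bounds that hold for a single Markov expert, including their dependence on the confidence level (Theorem~\ref{thm:br}). Table~\ref{tab:rates} compares the rates.

\begin{table}[htbp]
\centering\small
\caption{Imitation gaps, up to constants and truncation at $H$. The two entries in the first row are due to \citet{raj20} and \citet{foster}, respectively.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Demonstrators & Learner & In expectation & With probability $1-\delta$\\
\midrule
One Markov expert & BC, earlier work & $SH^2\log(N)/N$ & $\widetilde O(H\sqrt{S|\cA|H/N})$\\
One Markov expert & Lower bound & $SH^2/N$ & $SH^2/N+H\sqrt{\log(1/\delta)/N}$\\
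\midrule
Independent, with memory & BC (Theorems \ref{thm:bias}, \ref{thm:dev}) & $SH^2/N$ & $(SH^2/N+H/\sqrt N)/\delta$\\
Adaptive, with memory & BR (Theorem \ref{thm:br}) & $SH^2/N$ & $SH^2/N+H\sqrt{\log(1/\delta)/N}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Statistical Limits of Imitation.} The closest work is \citet{raj20}. For stochastic experts, their upper and lower bounds differ by a factor $\log N$, and their high-probability guarantee for BC covers deterministic experts only. \citet{foster} give high-probability bounds for log-loss BC in terms of the complexity of a class containing the expert. That complexity is about $S|\cA|H$ for tabular Markov policies, and is exponential in $H$ for history-dependent ones. They also show that a term of order $1/\sqrt N$ is unavoidable in probability. Known transitions allow a better dependence on $H$ \citep{raj20,raj21}. Here the transitions are unknown and there is no interaction.

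\textbf{Imitation Beyond One Markov Expert.} \citet[Theorem 2]{li23} state a bound with error term $SH^2\log(N)/N$ for BC on a mixture of two policies. Their proof applies the theorem of \citet{raj20} to the Markov policy with the mixture's one-step marginals. The pooled trajectories are not roll-outs of that policy, so the cited theorem does not cover this step. Theorem~\ref{thm:bias} supplies it. \citet{moulin} and \citet{viano} replace assumptions on the expert's policy by assumptions on value functions. \citet{lazzati} study non-Markov policies for the different goal of matching return distributions. \citet{joshi} allow adaptive demonstrations in contextual bandits, with rates that depend on the size of a reward class and on the demonstrator's suboptimality.

\textbf{Related Techniques.} Total-variance arguments \citep{azar} and leave-one-out comparisons \citep{agarwal} are familiar from reinforcement learning with a generative model. The treatment of cross terms in the proof of Theorem~\ref{thm:dev} follows the classical analysis of deleted estimates \citep{rogers}. BR is related to evaluation methods that replay or stitch logged data \citep{li11,fonteneau,mandel}. Those methods use the log to simulate an environment for a given policy. BR uses it to choose actions in the real environment, and reads it backward in order to handle adaptivity.

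\section{Preliminary}

\textbf{Markov Decision Process.} An episodic Markov decision process (MDP) has a state space $\cS$ of size $S$, a finite action space $\cA$ of any size, and a horizon $H$. It is specified by an initial distribution $\rho$, transitions $P_h(\cdot|s,a)$ and rewards $r_h(s,a)\in[0,1]$, for $h\in[H]=\{1,\dots,H\}$. A \emph{policy} chooses $a_h$ from the whole history $(s_1,a_1,\dots,s_h)$ and from private randomness, which may persist throughout the episode. It is \emph{Markov} if the conditional law of $a_h$ depends only on $(h,s_h)$. We write
\[
J_t(\pi)=\E^{\pi}[r_t(s_t,a_t)],\qquad V(\pi)=\sum_{t=1}^H J_t(\pi).
\]
For a distribution $p$ and a function $f$, let $pf=\sum_y p(y)f(y)$ and $\Var_p(f)=p(f^2)-(pf)^2$. The symbol $\gtrsim$ hides a positive universal constant.

\textbf{Imitation Learning.} The learner observes trajectories $\tau^i=(s^i_1,a^i_1,\dots,s^i_H,a^i_H)$ for $i\in[N]$, where $\tau^i$ is a roll-out of a policy $\pi^i$. It knows neither these policies nor $\rho$, $P$ or $r$. The \emph{imitation gap} of its output $\widehat\pi$ is
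\[
\Vbar-V(\widehat\pi),\qquad\text{where}\quad \Vbar=\frac1N\sum_{i=1}^N V(\pi^i).
\]
With a single expert, this is the usual definition. We denote the conditional law of $s^i_h$ given the past by
\[
p^i_1=\rho,\qquad p^i_h=P_{h-1}(\cdot\,|\,s^i_{h-1},a^i_{h-1})\quad (h\ge2).
\]

\textbf{Behavioral Cloning.} Let $n_h(s)$ and $n_h(s,a)$ count the trajectories that visit $s$ and $(s,a)$ at step $h$. BC returns the Markov policy $\pibc_h(a|s)=n_h(s,a)/n_h(s)$. Its choice when $n_h(s)=0$ is arbitrary.

\section{Analysis of Behavioral Cloning With Independent Demonstrators}
\label{sec:bc}

We first allow arbitrary memory within an episode, but none across episodes.

\begin{asmp}[Independent Demonstrators]\label{asmp:ind}
The policies $\pi^1,\dots,\pi^N$ are fixed and arbitrary, and the trajectories $\tau^1,\dots,\tau^N$ are independent.
\end{asmp}

This includes drawing a demonstrator at random for each episode, since such a mixture is itself a policy.

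\subsection{Baseline: A Single Markov Expert}

The following lower bounds are the benchmark for all our results. Their two constructions come from \citet{raj20} and \citet{foster}. We include a proof that covers history-dependent learners and general confidence levels. All proofs appear in the appendices.

\begin{prop}\label{prop:lower}
Let $S\ge3$, $|\cA|\ge2$ and $\delta\in(0,1/10]$. For every learner, each of the following holds on some MDP with $N$ independent roll-outs of one Markov expert.
\begin{enumerate}
\item[(a)] $\E[\Vbar-V(\widehat\pi)]\gtrsim\min\{H,\,SH^2/N\}$.
\item[(b)] With probability greater than $\delta$,
$\Vbar-V(\widehat\pi)\gtrsim\min\{H,\,SH^2/N+H\sqrt{\log(1/\delta)/N}\}$.
\end{enumerate}
\end{prop}

\subsection{Main Results of BC}

\begin{thm}\label{thm:bias}
Under Assumption~\ref{asmp:ind},
\[
\bigl|\Vbar-\E[V(\pibc)]\bigr|\le\frac{9SH^2}{N}.
\]
\end{thm}

By Proposition~\ref{prop:lower}(a), BC is minimax optimal in expectation. It does not need to model the demonstrators' memory or to know who produced which trajectory.

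The bound is two-sided, so it also describes the effect of poor demonstrations. Suppose a fraction $\eta$ of the episodes come from an expert $\pi^{\mathrm E}$ and the rest from a policy $\pi'$. Then the expected gap of BC to the expert is $(1-\eta)(V(\pi^{\mathrm E})-V(\pi'))$, up to an additive $9SH^2/N$.

When the demonstrators are suboptimal, the gap can have either sign. A small mean then says little about a typical dataset. The next theorem addresses this.

\begin{thm}\label{thm:dev}
Under Assumption~\ref{asmp:ind},
\[
\E\bigl|\Vbar-V(\pibc)\bigr|\le\frac{10SH^2}{N}+\frac{3H}{\sqrt N}.
\]
\end{thm}

By Markov's inequality, $O(SH^2/\varepsilon+H^2/\varepsilon^2)$ demonstrations give gap at most $\varepsilon$ with probability $0.9$. Proposition~\ref{prop:lower}(b) shows that no learner does better. The term of order $\varepsilon^{-2}$ involves neither $S$ nor $|\cA|$.

\subsection{Stability of a Damped Chain}
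\label{sec:damped}

Both theorems rest on three lemmas. The objects introduced here are used only in the analysis.

\textbf{Reduction to a Hitting Probability.} We treat each $J_t$ separately. Fix $t\in[H]$, and let $\cX=[t]\times\cS$ be the set of \emph{inner nodes}, of size $L=St$. Layer $h$ is $\{h\}\times\cS$, and $x^i_h=(h,s^i_h)$. Discard the steps after $t$, and add a layer $t+1$ with two terminal nodes $\top$ and $\bot$. From $(s,a)$ at step $t$, the process moves to $\top$ with probability $r_t(s,a)$. Thus $J_t(\pi)$ is the probability that $\pi$ reaches $\top$.

Extend each demonstration by drawing its terminal node $x^i_{t+1}$ in this way with fresh randomness, and call its conditional law $p^i_{t+1}$. We regard $p^i_h$ as a distribution on layer $h$, and $\rho$ as one on layer $1$. Let $n(y)$ be the number of demonstrations that visit the node $y$.

\textbf{Weights.} Set $W^i_0=1$ for all $i$. For $y$ in layer $h$, define recursively
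\begin{equation}\label{eq:weights}
m(y)=\sum_{i=1}^N W^i_{h-1}\,p^i_h(y),\qquad
W(y)=\max\Bigl\{1,\frac{1+m(y)}{n(y)+2}\Bigr\},\qquad
W^i_h=W(x^i_h).
\end{equation}
These weights will bound the ratio between a learner's visitation probabilities and the smoothed empirical frequencies. Although they are propagated through many steps, they remain of constant order on average.

\begin{lem}[Bounded Weights]\label{lem:weights}
Under Assumption~\ref{asmp:ind}, $\E\sum_{y\in\cX}W(y)\le\frac74L$ and $\E[m(\top)]\le N+\sqrt{NL}$.
\end{lem}

\textbf{Damping.} For $I\subseteq[N]$, let $n_I(x)$ count the demonstrations in $I$ that visit $x$, and put $k_I(x)=n_I(x)+4$. For an inner node $x$ in layer $h$, define
\[
K_I(x,y)=\frac1{k_I(x)}\sum_{i\in I:\,x^i_h=x}p^i_{h+1}(y).
\]
The rows of $K_I$ at terminal nodes are zero. This is the chain of BC trained on $I$, killed at each inner node $x$ with probability $4/k_I(x)$. Let
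\[
G_I=\sum_{j\ge0}K_I^j=(\mathrm{Id}-K_I)^{-1}.
\]
Because the chain is layered, $G_I(x,y)\in[0,1]$ is the probability of reaching $y$ from $x$.

\begin{lem}[Deleting a Trajectory]\label{lem:green}
For every dataset and every $I$ with $|I|\ge N-2$, the following hold.
\begin{enumerate}
\item[(a)] $\sum_{y\in\cX}G_I(x,y)/k_I(y)\le1/4$ for every node $x$.
\item[(b)] $\sum_{x\in\cX}(1+N\rho(x))\,G_I(x,y)/k_I(y)\le W(y)$ for every $y\in\cX$.
\item[(c)] Let $i\in I$, let $y$ be any node, and put $g=G_I(\cdot,y)$. Then
\[
g-G_{I\setminus i}(\cdot,y)=\sum_{h=1}^t\alpha^i_h\,\frac{G_{I\setminus i}(\cdot,x^i_h)}{k_{I\setminus i}(x^i_h)},
\qquad\text{where}\quad\alpha^i_h=p^i_{h+1}g-(K_Ig)(x^i_h)\in[-1,1].
\]
\end{enumerate}
\end{lem}

For a function $f$ on the nodes, define the transition noise along $\tau^i$ and its accumulated variance by
\[
\ell_i(f)=\sum_{h=1}^{t+1}\bigl(f(x^i_h)-p^i_hf\bigr),\qquad
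v_i(f)=\sum_{h=1}^{t+1}\Var_{p^i_h}(f).
\]
For fixed $f$, the first expression is a sum of martingale differences, whatever the demonstrator remembers. The next lemma bounds the variances with no factor of the horizon.

\begin{lem}[Leave-One-Out Variance]\label{lem:energy}
For every dataset, every $I$ with $|I|\ge N-1$, and every node $y$,
\[
\sum_{i\in I}v_i\bigl(G_{I\setminus i}(\cdot,y)\bigr)\le\frac54\,m(y).
\]
\end{lem}

\textbf{Summary.} Damping changes $J_t$ by $O(L/N)$ on average, which is the error we must allow anyway. In return, it gives the row and column bounds of Lemma~\ref{lem:green}. These let us delete a whole trajectory without paying for its length. Lemma~\ref{lem:energy} then limits the total bias from correlations to $O(1/N)$ per node on average.

\section{Analysis of Imitation With Adaptive Demonstrators}
\label{sec:adaptive}

We now allow memory across episodes as well.

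\begin{asmp}[Adaptive Demonstrators]\label{asmp:adaptive}
Each policy $\pi^i$ is chosen, possibly at random, after $\tau^1,\dots,\tau^{i-1}$ have been observed. Given this choice and everything before it, $\tau^i$ is a roll-out of $\pi^i$. The learner knows the order of the episodes.
\end{asmp}

Assumption~\ref{asmp:ind} is a special case. The benchmark $\Vbar$ is now random.

\subsection{Negative Result of BC}

\begin{prop}\label{prop:adaptive}
There is a universal constant $C$ with the following property. For $S\ge2$ and every even $N\ge CS$, there are an MDP with two actions and adaptively chosen deterministic Markov demonstrators such that
\[
\E[\Vbar-V(\pibc)]\gtrsim H\sqrt{S/N}.
\]
\end{prop}

BC gives less weight to each sample at a state that happens to be over-represented. The demonstrators in the construction observe which states these are, and then act well only there.

\subsection{Positive Result of Backward Replay}

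Algorithm~\ref{alg:br} keeps a pointer into the dataset. At each step, it moves the pointer to the most recent earlier episode that was in the current state, and copies the action taken there. Drawing the initial pointer is part of the policy, so $V(\pibr)$ averages over it.

\begin{algorithm}[htbp]
\caption{Backward replay: one episode of $\pibr$}
\label{alg:br}
\begin{algorithmic}[1]
\Require Trajectories $\tau^1,\dots,\tau^N$, in the order of collection.
\State Draw $j$ uniformly from $[N]$.
\For{$h=1,\dots,H$}
\State Observe $s_h$, and find the largest $i<j$ with $s^i_h=s_h$.
\State If there is none, declare failure and play a fixed action until the episode ends.
\State Otherwise, play $a^i_h$ and set $j\gets i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:br}
Under Assumption~\ref{asmp:adaptive},
\[
\bigl|\E[\Vbar-V(\pibr)]\bigr|\le\frac{SH(H+1)}{2N}.
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
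\[
\bigl|\Vbar-V(\pibr)\bigr|\le\frac{SH(H+1)}{2N}+H\sqrt{\frac{2\log(4/\delta)}{N}}.
\]
\end{thm}

Two facts drive the proof. First, the value of continuing from pointer $j$ is determined before episode $j$ begins, so the transitions of that episode estimate it without bias. Second, sending each visit of a state to the previous visit is one-to-one. It misses only the last visit, so at most $S$ samples are lost per step.

\begin{rem}
The proof of the high-probability bound remains valid with $S$ replaced by the largest number of distinct states observed at any one step. This version of the bound can be computed from the data.
\end{rem}

\textbf{Summary.} Theorem~\ref{thm:br} matches both parts of Proposition~\ref{prop:lower}. For $S\ge3$, $|\cA|\ge2$ and $\delta\le1/10$, the minimax gap at confidence $1-\delta$ is therefore
\[
\Theta\Bigl(\min\Bigl\{H,\ \frac{SH^2}{N}+H\sqrt{\frac{\log(1/\delta)}{N}}\Bigr\}\Bigr).
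\]
This holds for every model between one stochastic Markov expert and arbitrary adaptive demonstrators.

\section{Conclusion}

Memory, heterogeneity and adaptivity of the demonstrators do not change the minimax rate of tabular offline imitation. BC attains the optimal expected and mean absolute gaps whenever the episodes are independent. Backward replay is optimal without independence and at high confidence.

Our guarantees hold for each fixed unknown reward, not simultaneously for all rewards. For BC we bound only the first absolute moment, and we have not shown that it has the logarithmic dependence on $1/\delta$ of Theorem~\ref{thm:br}. Backward replay stores the data and carries a pointer. We do not know whether a learner that outputs a Markov policy can match it against adaptive demonstrators.

\appendix

\section{Proof of Results in Section \ref{sec:bc}}

\subsection{Proof of Proposition \ref{prop:lower}}

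We use the following fact twice: a random variable in $[0,a]$ with mean at least $a/2$ is at least $a/4$ with probability at least $1/3$.

\textbf{First Instance.} One state is an absorbing dead state with no reward, and the others are live. Under $\rho$, each of $S-2$ \emph{rare} live states has mass $\zeta=1/(2\max\{N,S\})$, and the remaining live state has the rest. Each live pair $(h,s)$ has a correct action $b_h(s)$, drawn independently and uniformly from two fixed actions. The correct action earns reward $1$ and draws the next state from $\rho$. Any other action earns $0$ and leads to the dead state. The expert is always correct, so $\Vbar=H$ and the gap is nonnegative.

Let $H'=\lceil H/2\rceil$. Let $u_h$ be the total mass of the rare states that no demonstration visits at step $h$, and put $U=\sum_{h\le H'}u_h$. Then
\[
0\le U\le U_0:=H'(S-2)\zeta,\qquad U_0\ge\tfrac1{12}\min\{1,SH/N\}.
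\]
Since $(1-\zeta)^N\ge1/2$, we have $\E U\ge U_0/2$. Hence $U\ge U_0/4$ with probability at least $1/3$.

Condition on the data and on the learner's output. Generate a test episode by drawing $H$ independent states from $\rho$ in advance, which the learner follows while it is alive. Let $E$ be the event that this sequence contains an unvisited rare pair by step $H'$. Its probability is $z_0=1-\prod_{h\le H'}(1-u_h)\ge1-e^{-U}$.

Let $z(b)\le z_0$ be the probability that $E$ occurs and the learner errs by step $H'$. At the first unvisited rare pair, the learner has either erred already or faces a correct action that is still uniformly random. So $z(b)$ has conditional mean at least $z_0/2$, and $z(b)\ge z_0/4$ with conditional probability at least $1/3$.

An error by step $H'$ costs at least $H/2$. With probability at least $1/9$, the gap is therefore at least
\[
\frac H8\bigl(1-e^{-U_0/4}\bigr)\gtrsim\min\{H,SH^2/N\}.
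\]
By averaging, the same holds for some fixed $b$. This proves (a).

\textbf{Second Instance.} From a fixed initial state, action $a\in\{0,1\}$ leads to an absorbing state $a$. Any further actions behave like action $0$. For an unknown $\theta\in\{0,1\}$, the total reward is $H$ if the first action is $\theta$, and $0$ otherwise. The expert first plays $\theta$ with probability $1/2+\varepsilon$ and $1-\theta$ otherwise, and then plays a fixed action. Take
\[
\varepsilon=\tfrac14\min\bigl\{1,\sqrt{\log(1/(5\delta))/N}\bigr\}.
\]
The Kullback--Leibler divergence between the two laws of the data is $2N\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16N\varepsilon^2$.

Let $q$ be the probability that the learned policy first plays $1$. By the Bretagnolle--Huber inequality,
\[
\Prob_{\theta=1}(q\le1/2)+\Prob_{\theta=0}(q>1/2)\ge\tfrac12e^{-16N\varepsilon^2}\ge\tfrac52\delta .
\]
So for some $\theta$, the gap is at least $\varepsilon H$ with probability greater than $\delta$. For $\delta\le1/10$, we have $\log(1/(5\delta))\gtrsim\log(1/\delta)$ and $1/9>\delta$. Choosing the instance with the larger bound proves (b). \qed

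\subsection{Proof of Lemma \ref{lem:weights}}

Fix $h\in[t]$ and a node $y$ in layer $h$. Let $\E_h$ denote expectation given all states and actions before step $h$, in all demonstrations. Under this conditioning, $m(y)$ is fixed. By Assumption~\ref{asmp:ind}, $n(y)$ is a sum of independent Bernoulli variables with means $p^i_h(y)$. Put $\lambda=\sum_ip^i_h(y)$. Then
\[
\E_h\frac1{n(y)+2}=\int_0^1\E_h\bigl[z^{n(y)+1}\bigr]\,dz\le\int_0^1e^{(\lambda+1)(z-1)}\,dz\le\frac1{\lambda+1}.
\]
Write $a=1+m(y)$. By \eqref{eq:weights}, $(W(y)-1)^2\le(a/(n(y)+2)-1)^2$. Therefore
\begin{align*}
\E_h\bigl[(n(y)+2)(W(y)-1)^2\bigr]
&\le\frac{a^2}{\lambda+1}-2a+\lambda+2
=\frac{(m(y)-\lambda)^2}{\lambda+1}+1\\
&\le\sum_{i=1}^N(W^i_{h-1}-1)^2p^i_h(y)+1 .
\end{align*}
The last step applies Cauchy--Schwarz to $m(y)-\lambda=\sum_i(W^i_{h-1}-1)p^i_h(y)$. Summing over the $S$ nodes of the layer gives
\[
\E\sum_i(W^i_h-1)^2+2\,\E\sum_{y\text{ in layer }h}(W(y)-1)^2\le\E\sum_i(W^i_{h-1}-1)^2+S .
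\]
Since $W^i_0=1$, summing over $h$ yields
\[
\E\sum_i(W^i_t-1)^2+2\,\E\sum_{y\in\cX}(W(y)-1)^2\le L .
\]
By Cauchy--Schwarz, $\E\sum_{y\in\cX}W(y)\le L+L/\sqrt2\le\frac74L$. Likewise, $\E[m(\top)]\le\E\sum_iW^i_t\le N+\sqrt{NL}$. \qed

\subsection{Proof of Lemma \ref{lem:green}}

(a) The vector $(\mathrm{Id}-K_I)\mathbf 1$ equals $4/k_I(y)$ at an inner node $y$, and $1$ at a terminal node. The claim follows from $G_I(\mathrm{Id}-K_I)\mathbf 1=\mathbf 1$.

(b) Define the row vector $M(y)=k_I(y)W(y)$ on $\cX$. Since $|I|\ge N-2$, we have $k_I(y)\ge n(y)+2$, and so
\begin{equation}\label{eq:super}
k_I(y)W(y)\ge1+m(y).
\end{equation}
In layer $1$, we have $m(y)=N\rho(y)$ and $(MK_I)(y)=0$. In layer $h>1$, we have $\rho(y)=0$ and
\[
(MK_I)(y)=\sum_{i\in I}W^i_{h-1}p^i_h(y)\le m(y).
\]
Hence $M\ge\mathbf 1+N\rho+MK_I$ on $\cX$. Iterating gives $M\ge(\mathbf 1+N\rho)G_I$ on $\cX$, which is the claim.

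(c) The resolvent identity $G_I-G_{I\setminus i}=G_{I\setminus i}(K_I-K_{I\setminus i})G_I$ gives
\[
g-G_{I\setminus i}(\cdot,y)=G_{I\setminus i}(K_I-K_{I\setminus i})g .
\]
The two kernels differ only in the rows $x^i_1,\dots,x^i_t$. At $x=x^i_h$, their definitions give
\[
(k_{I\setminus i}(x)+1)\,(K_Ig)(x)=k_{I\setminus i}(x)\,(K_{I\setminus i}g)(x)+p^i_{h+1}g .
\]
Thus $((K_I-K_{I\setminus i})g)(x)=\alpha^i_h/k_{I\setminus i}(x)$, which proves the formula. Both terms in the definition of $\alpha^i_h$ lie in $[0,1]$, so $|\alpha^i_h|\le1$. \qed

\subsection{Proof of Lemma \ref{lem:energy}}

Let $y$ lie in layer $u$. Put $g=G_I(\cdot,y)$, and take $\alpha^i_h$ from Lemma~\ref{lem:green}(c). On layer $u$, the function $g$ is the indicator of $y$. It vanishes on later layers, and satisfies $g=K_Ig$ on earlier ones. In particular, $\alpha^i_h=0$ for $h\ge u$. We first show that
\begin{equation}\label{eq:energy}
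\sum_{i\in I}\Bigl[v_i(g)+\sum_{h=1}^tW^i_h(\alpha^i_h)^2\Bigr]\le m(y).
\end{equation}

Let $\Phi_h=\sum_{x\text{ in layer }h}m(x)g(x)^2$, so that $\Phi_u=m(y)$. For $0\le h<u$, the definition of $m$ gives
\begin{equation}\label{eq:step1}
\Phi_{h+1}\ge\sum_{i\in I}W^i_h\,p^i_{h+1}(g^2)=\sum_{i\in I}W^i_h\Bigl[\Var_{p^i_{h+1}}(g)+(p^i_{h+1}g)^2\Bigr].
\end{equation}
Now let $1\le h<u$, and let $x$ be in layer $h$. Over the indices $i\in I$ with $x^i_h=x$, the numbers $p^i_{h+1}g$ sum to $k_I(x)g(x)$, and $\alpha^i_h=p^i_{h+1}g-g(x)$. Expanding the square gives
\[
\sum_{i\in I:\,x^i_h=x}(p^i_{h+1}g)^2=\sum_{i\in I:\,x^i_h=x}(\alpha^i_h)^2+\bigl(2k_I(x)-n_I(x)\bigr)g(x)^2 .
\]
Multiply by $W(x)$ and sum over $x$. Using $2k_I-n_I\ge k_I$ and \eqref{eq:super}, we obtain
\begin{equation}\label{eq:step2}
\sum_{i\in I}W^i_h(p^i_{h+1}g)^2\ge\sum_{i\in I}W^i_h(\alpha^i_h)^2+\Phi_h .
\end{equation}
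All weights are at least $1$. So \eqref{eq:step1} gives $\Phi_1\ge\sum_{i\in I}\Var_{p^i_1}(g)$, and together with \eqref{eq:step2} it gives
\[
\Phi_{h+1}-\Phi_h\ge\sum_{i\in I}\Bigl[\Var_{p^i_{h+1}}(g)+W^i_h(\alpha^i_h)^2\Bigr]\qquad(1\le h<u).
\]
Adding these inequalities proves \eqref{eq:energy}.

Next fix $i\in I$, and put $\Delta=g-G_{I\setminus i}(\cdot,y)$. Since $|I\setminus i|\ge N-2$, Lemma~\ref{lem:green} applies to $I\setminus i$. Part (c), Cauchy--Schwarz and part (a) give
\[
\Delta(x)^2\le\frac14\sum_{h=1}^t(\alpha^i_h)^2\,\frac{G_{I\setminus i}(x,x^i_h)}{k_{I\setminus i}(x^i_h)} .
\]
The right side vanishes at terminal nodes. The distributions $p^i_h$ live on disjoint layers, so summing over $x$ and using part (b) yields
\[
v_i(\Delta)\le\sum_{x}\Delta(x)^2\le\frac14\sum_{h=1}^tW^i_h(\alpha^i_h)^2 .
\]
Finally, $\sqrt{v_i}$ is a seminorm, and $(a+b)^2\le\frac54a^2+5b^2$ for all real $a,b$. Hence
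\[
v_i(g-\Delta)\le\frac54\Bigl[v_i(g)+\sum_{h=1}^tW^i_h(\alpha^i_h)^2\Bigr].
\]
Sum over $i\in I$ and apply \eqref{eq:energy}. \qed

\subsection{Proof of Theorem \ref{thm:bias}}

Fix $t$ and use the notation of Section~\ref{sec:damped}. We omit the subscript when $I=[N]$. The subscripts $-i$ and $-ij$ stand for $[N]\setminus\{i\}$ and $[N]\setminus\{i,j\}$. Let $f_I=G_I(\cdot,\top)$, and let $\tau^{-i}$ denote all demonstrations except the $i$-th.

If a bounded function $\varphi$ on the nodes is determined by $\tau^{-i}$, then given $\tau^{-i}$ the terms of $\ell_i(\varphi)$ are martingale differences. Therefore
\begin{equation}\label{eq:mart}
\E[\ell_i(\varphi)\mid\tau^{-i}]=0,\qquad
\E[\ell_i(\varphi)^2\mid\tau^{-i}]=\E[v_i(\varphi)\mid\tau^{-i}].
\end{equation}

\textbf{Step 1: Decomposition.} For an inner node $x$ in layer $h$, the equation $f=Kf$ says that $\sum_{i:\,x^i_h=x}p^i_{h+1}f=(n(x)+4)f(x)$. Also, $f(\top)=1$ and $f(\bot)=0$. Hence
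\[
\sum_{i=1}^N\ell_i(f)=n(\top)-N\rho f-4\sum_{x\in\cX}f(x).
\]
We can therefore write
\begin{equation}\label{eq:decomp}
n(\top)-NJ_t(\pibc)=T_1+T_2+T_3,
\end{equation}
where
\[
T_1=\sum_i\ell_i(f_{-i}),\qquad
T_2=\sum_i\ell_i(f-f_{-i}),\qquad
T_3=4\sum_{x\in\cX}f(x)-N\bigl(J_t(\pibc)-\rho f\bigr).
\]
By \eqref{eq:mart}, $\E T_1=0$.

\textbf{Step 2: The Correlation Term.} By Lemma~\ref{lem:green}(c) and the linearity of $\ell_i$,
\[
|T_2|\le\sum_{y\in\cX}\ \sum_{i:\,\tau^i\text{ visits }y}\frac{|\ell_i(G_{-i}(\cdot,y))|}{k_{-i}(y)}
\le\sum_{y\in\cX}\Bigl(\sum_{i=1}^N\frac{\ell_i(G_{-i}(\cdot,y))^2}{k_{-i}(y)}\Bigr)^{1/2}.
\]
The second step is Cauchy--Schwarz: the numbers $1/k_{-i}(y)$ sum to $n(y)/(n(y)+3)\le1$ over the visitors of $y$.

For fixed $y$, both $G_{-i}(\cdot,y)$ and $k_{-i}(y)$ are determined by $\tau^{-i}$. So \eqref{eq:mart} and Lemma~\ref{lem:energy} give
\[
\E\sum_{i=1}^N\frac{\ell_i(G_{-i}(\cdot,y))^2}{k_{-i}(y)}
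=\E\sum_{i=1}^N\frac{v_i(G_{-i}(\cdot,y))}{k_{-i}(y)}
\le\frac54\,\E\frac{m(y)}{n(y)+3}\le\frac54\,\E W(y).
\]
By Jensen's inequality, Cauchy--Schwarz and Lemma~\ref{lem:weights},
\begin{equation}\label{eq:T2}
\E|T_2|\le\Bigl(L\cdot\frac54\cdot\frac74L\Bigr)^{1/2}\le\frac32L .
\end{equation}

\textbf{Step 3: The Damping Term.} Roll out $\pibc$, and kill it at each inner node $x$ with probability $4/k(x)$. This probability is $1$ at unvisited nodes, so the killed process has kernel $K$. It reaches $\top$ with probability $\rho f$. The difference from $J_t(\pibc)$ is at most the probability of being killed. By Lemma~\ref{lem:green}(b),
\[
0\le J_t(\pibc)-\rho f\le\sum_{x,y\in\cX}\rho(x)G(x,y)\frac4{k(y)}\le\frac4N\sum_{y\in\cX}W(y).
\]
Since $0\le f\le1\le W$, the term $T_3$ is a difference of two numbers in $[0,4\sum_{y\in\cX}W(y)]$. Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:T3}
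\E|T_3|\le7L .
\end{equation}

Let $\overline J_t=\frac1N\sum_iJ_t(\pi^i)$, so that $\E[n(\top)]=N\overline J_t$. Combining \eqref{eq:decomp}, \eqref{eq:T2} and \eqref{eq:T3} gives $|\overline J_t-\E J_t(\pibc)|\le9St/N$. Summing over $t\in[H]$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:dev}}

It suffices to show, for each $t$, that
\begin{equation}\label{eq:goal}
\E|\overline J_t-J_t(\pibc)|\le\frac{10L}N+\frac3{\sqrt N}.
\end{equation}
This is trivial if $L>N$, so assume $L\le N$. In view of \eqref{eq:decomp}, the remaining task is to bound $T_1$.

For $i\ne j$, let $D_{ij}=\ell_i(f_{-i}-f_{-ij})$, so that $\ell_i(f_{-i})=\ell_i(f_{-ij})+D_{ij}$. The variable $\ell_i(f_{-ij})$ does not depend on $\tau^j$, so it is orthogonal to $\ell_j(f_{-j})$ by \eqref{eq:mart}. Similarly, $\ell_j(f_{-ij})$ does not depend on $\tau^i$, so it is orthogonal to $D_{ij}$. Hence
\[
\E[\ell_i(f_{-i})\,\ell_j(f_{-j})]=\E[D_{ij}D_{ji}]\le\tfrac12\E[D_{ij}^2+D_{ji}^2].
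\]
Using \eqref{eq:mart} again,
\begin{equation}\label{eq:T1}
\E T_1^2\le\E\sum_iv_i(f_{-i})+\E\sum_j\sum_{i\ne j}v_i(f_{-i}-f_{-ij}).
\end{equation}
By Lemmas~\ref{lem:energy} and~\ref{lem:weights}, the first term is at most $\frac54\E[m(\top)]\le\frac52N$.

For the second term, apply Lemma~\ref{lem:green}(c) to delete $j$ from $[N]\setminus\{i\}$. Since $k_{-ij}\ge n+2$, Cauchy--Schwarz over the $t$ summands gives
\[
v_i(f_{-i}-f_{-ij})\le t\sum_{h=1}^t\frac{v_i(G_{-ij}(\cdot,x^j_h))}{(n(x^j_h)+2)^2}.
\]
Lemma~\ref{lem:energy} holds for all datasets and nodes, so we may use it with $I=[N]\setminus\{j\}$ and $y=x^j_h$. This yields
\[
\sum_j\sum_{i\ne j}v_i(f_{-i}-f_{-ij})
\le\frac54\,t\sum_{y\in\cX}\frac{n(y)\,m(y)}{(n(y)+2)^2}
\le\frac54\,t\sum_{y\in\cX}W(y).
\]
By Lemma~\ref{lem:weights} and $t\le L$, the expectation of the right side is at most $\frac94L^2$.

Substituting into \eqref{eq:T1} gives $\E|T_1|\le\sqrt{5N/2}+\frac32L$. Also, $n(\top)$ is a sum of $N$ independent indicators, so $\E|n(\top)-N\overline J_t|\le\sqrt N/2$. Adding \eqref{eq:T2} and \eqref{eq:T3}, we get
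\[
N\,\E|\overline J_t-J_t(\pibc)|\le\Bigl(\sqrt{5/2}+\frac12\Bigr)\sqrt N+\Bigl(\frac32+\frac32+7\Bigr)L,
\]
which implies \eqref{eq:goal}. \qed

\section{Proof of Results in Section \ref{sec:adaptive}}

\subsection{Proof of Proposition \ref{prop:adaptive}}

Let $\rho$ be uniform and let every state be absorbing. At every step, action $1$ earns reward $1$ and action $0$ earns nothing. Put $\lambda=N/(2S)$. The first $N/2$ demonstrators always play $0$. The others play $1$ at a state exactly when more than $\lambda$ of the first $N/2$ episodes started there.

Fix a state, and let $Y$ and $Y'$ count the episodes that start there in the first and second halves. These variables are independent with law $\mathrm{Bin}(N/2,1/S)$. By symmetry among the states, $\E\Vbar=\frac H2\Prob(Y>\lambda)$.

If the state is visited, BC plays $1$ there with probability $\ind\{Y>\lambda\}\,Y'/(Y+Y')$. The state is unvisited with probability at most $e^{-2\lambda}$. Hence
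\[
\frac1H\,\E[\Vbar-V(\pibc)]\ge\E\Bigl[\ind\{Y>\lambda\}\,\frac{Y-Y'}{2(Y+Y')}\Bigr]-e^{-2\lambda}.
\]
The event $\{Y>\lambda,\,Y'>\lambda\}$ contributes zero, because $Y$ and $Y'$ are exchangeable. On $\{Y>\lambda\ge Y'\}$ the fraction is positive, and it is at least $1/(6\sqrt\lambda)$ if in addition $Y\ge\lambda+\sqrt\lambda$.

The variance of $Y$ lies in $[\lambda/2,\lambda]$. By the Berry--Esseen theorem, $\Prob(Y\ge\lambda+\sqrt\lambda)\,\Prob(Y'\le\lambda)\gtrsim1$ once $\lambda$ exceeds a universal constant. For large enough $C$, the term $e^{-2\lambda}$ is negligible, and the expected gap is at least of order $H/\sqrt\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:br}}

The policy $\pibr$ does not depend on the rewards, and replacing $r$ by $1-r$ changes the sign of the gap. So it suffices to bound the gap from above, in expectation and with failure probability $\delta/2$.

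\textbf{Step 1: Values Along the Pointer.} Fix $t\in[H]$. For $j\in[N]$, put $q^j_t=r_t(s^j_t,a^j_t)$. For $h=t,\dots,1$, define
\[
F^j_h(s)=\begin{cases}
q^i_h&\text{if $i$ is the largest index below $j$ with $s^i_h=s$},\\
0&\text{if there is no such index},
\end{cases}
\qquad\quad q^j_{h-1}=p^j_hF^j_h .
\]
All these numbers lie in $[0,1]$. By backward induction, $F^j_h(s)$ is the expected step-$t$ reward of Algorithm~\ref{alg:br} from state $s$ at step $h$ with pointer $j$, when a failure counts as reward zero. Therefore
\begin{equation}\label{eq:brvalue}
NJ_t(\pibr)\ge\sum_{j=1}^Nq^j_0 .
\end{equation}

Put $z^j_h=F^j_h(s^j_h)$. These variables have two properties.
\begin{enumerate}
\item[(i)] The function $F^j_h$ is determined by $\tau^1,\dots,\tau^{j-1}$, again by backward induction on $h$. So, given everything that occurs before $s^j_h$ is drawn, $q^j_{h-1}$ is fixed and equals the conditional mean of $z^j_h$.
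\item[(ii)] Up to order, the list $(z^j_h)_{j\in[N]}$ is the list $(q^j_h)_{j\in[N]}$ with at most $S$ entries replaced by zero. Indeed, if $j_1<\dots<j_k$ are the episodes that visit a given state at step $h$, their $z$-values are $0,q^{j_1}_h,\dots,q^{j_{k-1}}_h$.
\end{enumerate}

\textbf{Step 2: Expectation.} By (i) and (ii),
\[
\E\sum_jq^j_{h-1}=\E\sum_jz^j_h\ge\E\sum_jq^j_h-S .
\]
Iterating over $h$ and using \eqref{eq:brvalue} gives
\[
N\,\E J_t(\pibr)\ge\E\sum_jq^j_t-St=\E\sum_jJ_t(\pi^j)-St .
\]
Summing over $t$ proves the first claim.

\textbf{Step 3: Concentration.} Fix $\lambda>0$, and let $\psi(z)=1+(e^\lambda-1)z$. For $z\in[0,1]$, convexity and Hoeffding's lemma give
\begin{equation}\label{eq:psi}
e^{\lambda z}\le\psi(z)\le e^{\lambda z+\lambda^2/8}.
\end{equation}
Consider the product
\[
Z=\prod_{j=1}^N\prod_{h=1}^t\frac{\psi(z^j_h)}{\psi(q^j_{h-1})},
\]
with its factors listed in the order in which the data are generated. Since $\psi$ is affine, (i) shows that each factor has conditional mean $1$ given the past. Hence $\E Z=1$.

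We have $\psi(0)=1$ and $\psi\le e^\lambda$ on $[0,1]$. So (ii) gives $\prod_j\psi(z^j_h)\ge e^{-\lambda S}\prod_j\psi(q^j_h)$ for each $h$, and the product over $h$ telescopes. By \eqref{eq:psi} and \eqref{eq:brvalue},
\[
Z\ge e^{-\lambda St}\prod_{j=1}^N\frac{\psi(q^j_t)}{\psi(q^j_0)}\ge\exp\Bigl(\lambda\Xi_t-\frac{N\lambda^2}8\Bigr),
\qquad\text{where}\quad
\Xi_t=\sum_{j=1}^Nr_t(s^j_t,a^j_t)-NJ_t(\pibr)-St .
\]
Thus $\E e^{\lambda\Xi_t}\le e^{N\lambda^2/8}$ for every $t$ and every $\lambda>0$. By convexity of the exponential, the average $\frac1H\sum_t\Xi_t$ satisfies the same bound.

Let $R_j\in[0,H]$ be the total reward of $\tau^j$. Chernoff's method now shows that, with probability at least $1-\delta/4$,
\[
\sum_{j=1}^NR_j-NV(\pibr)\le\frac{SH(H+1)}2+H\sqrt{\frac{N\log(4/\delta)}2}.
\]
Given $\pi^j$ and the past, $R_j$ has mean $V(\pi^j)$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$,
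\[
N\Vbar-\sum_{j=1}^NR_j\le H\sqrt{\frac{N\log(4/\delta)}2}.
\]
Adding the last two inequalities and dividing by $N$ proves the second claim. \qed

\end{document}
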